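# Which Relatives of the Gumbel Trick See a Phase Transition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Balog et al. (2017) placed the unary Gumbel upper bound on a log partition function inside a family $\mathcal U(\alpha)$, made of Fréchet tricks ($\alpha<0$), the Gumbel trick ($\alpha=0$) and Weibull tricks ($\alpha>0$). We ask which members keep the phase transition of an attractive planar grid. At strong coupling $J$, an arbitrarily weak uniform bias decides nearly all labels under the Gibbs distribution. We prove that the trick with parameter $\alpha\in(-1,1]$ needs a bias of order $(\alpha+e^{-\Theta(J^{4/3})})_+$. Thus the Weibull and Gumbel tricks lose the transition, while every Fréchet trick recovers it at a coupling of order $\ln^{3/4}(e/|\alpha|)$. In physical terms, an arbitrarily small exponential tilt of the disorder undoes the Imry–Ma rounding of the two-dimensional random field Ising model, and we determine how small the tilt can be.

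## 1. Introduction

This paper is about whether approximate inference preserves the collective behaviour of a graphical model. Attractive grids are used in image segmentation because they pool evidence: if every pixel of a large region leans slightly towards one label, the Gibbs distribution gives that label to almost the whole region. This is a first-order phase transition, visible as a kink in the log partition function $\ln Z$.

Perturb-and-MAP methods suit such models, since each perturbed problem is a minimum cut. For a potential function $\phi$ on $\{-1,1\}^n$, let
$$U:=\max_{\mathbf x}\Big\{\phi(\mathbf x)+\sum_{i=1}^n\gamma_i(x_i)\Big\},$$
where the $\gamma_i(\pm1)$ are independent zero-mean Gumbel variables. Hazan & Jaakkola (2012) proved $\ln Z\le\mathcal U(0):=\mathbb E[U]$. Balog et al. (2017) extended this to every nonzero $\alpha>-1$:
$$\ln Z\le\mathcal U(\alpha):=n\frac{\ln\Gamma(1+\alpha)}{\alpha}+nc-\frac1\alpha\ln\mathbb E\big[e^{-\alpha U}\big],$$
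where $c$ is the Euler–Mascheroni constant. They treated the choice of $\alpha$ as a trade-off between bias and variance. We show that it also decides whether the bound has a kink.

We prove three things.

1. Weibull bounds are smooth in the unary potentials, uniformly over all binary models of all sizes, so they never have a kink (Section 3.1).
2. On the planar grid, every Fréchet trick has long-range order once $J\ge C\ln^{3/4}(e/|\alpha|)$. This is our central result (Section 4.1).
3. The exponent $3/4$ is optimal, and one formula gives the weakest bias that each trick detects (Theorem 2).

**Background and Related work.** Perturb-and-MAP models for discrete variables go back to Papandreou & Yuille (2011). For binary labels the noise is effectively logistic, and Shpakova & Bach (2016) used the resulting bound to learn attractive models. On a grid, $\mathcal U(0)$ is, up to sign, the mean ground-state energy of a random field Ising model.

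Imry & Ma (1975) predicted that independent random fields destroy order in two dimensions, and Aizenman & Wehr (1990) proved it. For Gaussian fields, Ding & Wirth (2023) showed that the influence of the boundary on the ground state fades at distance $e^{\Theta(J^{4/3})}$. The exponent comes from the matching theorem of Leighton & Shor (1989). The case $\alpha=0$ of our theorem is the counterpart of the Ding–Wirth result for logistic noise and a uniform bias, and Appendix B adapts their polygon construction. What is new here is the dependence on $\alpha$.

Ding & Zhuang (2024) introduced a Peierls argument that flips the noise together with the labels and controls the effect by chaining. We use that idea, along with coarse-grained contours in the tradition of Fisher et al. (1984). For independent noise in the plane, such arguments must fail beyond a finite scale. We show how a Fréchet weight takes over at that scale.

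Weighting disorder by a power of the partition function is known in physics as partial annealing (Penney et al., 1993; Dotsenko et al., 1994), and $-\alpha$ is a zero-temperature version of the replica number. We know of no earlier rigorous result on its effect on Imry–Ma rounding. We also use the link between minimum cuts and total variation denoising (Chambolle & Darbon, 2009). Zhang (2026) has applied the Ding–Wirth bounds to the latter.

## 2. The Threshold of a Trick

**Notation.** Let $\mathbf x^*$ be the almost surely unique maximizer in $U$. Let $\mathbb P_\alpha$ be the law of the noise reweighted by $e^{-\alpha U}/\mathbb E[e^{-\alpha U}]$. If a unary term $\theta_ix_i$ is added to $\phi$, then $\partial\mathcal U(\alpha)/\partial\theta_i=\mathbb E_\alpha[x_i^*]$. These are the marginals that the trick reports.

For a set $R$ of variables, $\mathbb E_R$ and $\mathbb P_R$ integrate the noise on $R$ under its original law, with all other noise fixed. For a vector $v$ we write $v(A):=\sum_{i\in A}v_i$, and $\partial A$ is the set of edges with exactly one endpoint in $A$. The positive constants $C$ and $\kappa$ may change between occurrences, and are universal unless stated otherwise.

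### 2.1 Attractive Grids

On the $L\times L$ grid $\Lambda$, with $n=L^2$, coupling $J\ge0$ and bias $h$, take
$$\phi(\mathbf x)=J\sum_{i\sim j}x_ix_j+h\sum_ix_i .$$
The boundary may be free, periodic, or *plus*, meaning that all labels outside $\Lambda$ are fixed to $+1$.

**Lemma 1.** *The limit $u_\alpha(J,h):=\lim_{L\to\infty}\mathcal U(\alpha)/n$ exists and is the same for all three boundaries. It is even and convex in $h$.*

*Proof.* The bound $\mathcal U(\alpha)$ is additive over disconnected components and is $1$-Lipschitz in $\phi$ for the supremum norm. Cutting a free grid of side $LL'$ into squares of side $L$ therefore changes $\mathcal U(\alpha)/n$ by at most $2J/L$, so the sequence is Cauchy. A change of boundary alters $\phi$ by $O(JL)$.

Evenness follows by exchanging the two labels. For $\alpha\le0$, convexity follows from that of $U$ and Hölder's inequality. For $\alpha>0$ it is part of Proposition 4. ∎

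For $h\ge0$, the *magnetization* $m_\alpha(J,h)$ is the right derivative of $u_\alpha$ in $h$. It equals the limit of $\frac1n\sum_i\mathbb E_\alpha[x_i^*]$ for all but countably many $h$. For a level $\mu\in(0,1)$, define the *threshold*
$$h_\mu(\alpha,J):=\inf\{h\ge0:\ m_\alpha(J,h)\ge\mu\}.$$
With $\ln Z$ in place of $\mathcal U(\alpha)$, the threshold is zero for all large $J$ (Peierls, 1936).

**Theorem 2.** *For every $\mu\in(0,1)$ there are $\kappa,C,J_0>0$, depending only on $\mu$, such that for all $J\ge J_0$ and $\alpha\in(-1,1]$,*
$$\kappa\big(\alpha+e^{-CJ^{4/3}}\big)_+\ \le\ h_\mu(\alpha,J)\ \le\ C\big(\alpha+e^{-\kappa J^{4/3}}\big)_+ .$$
*Moreover, as $\alpha\uparrow0$,*
$$\inf\{J\ge0:\ m_\alpha(J,0)\ge\mu\}=\Theta\big(\ln^{3/4}(1/|\alpha|)\big).$$

The proof is assembled in Section 4.2.

### 2.2 Comparing Tricks

Let $\Psi(\lambda):=\ln\Gamma(1-\lambda)-c\lambda$ be the cumulant generating function of a zero-mean Gumbel variable. We have $\Psi(\lambda)\le2\lambda^2$ for $\lambda\le\frac12$. This follows from $\Psi''\le\pi^2/6$ on $(-\infty,0]$ and from $\Psi(\lambda)=\sum_{k\ge2}\zeta(k)\lambda^k/k$ on $[0,\frac12]$.

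**Lemma 3.** *For any model, any set $R$ of variables and any $\lambda<1$,*
$$\mathbb E_R\big[e^{\lambda(U-\mathbb E_RU)}\big]\le e^{|R|\Psi(\lambda)}.$$

*Proof.* With all other noise fixed, $U$ has the form $\max_{x_i}\{b(x_i)+\gamma_i(x_i)\}$. By the full-rank Gumbel trick, $U-\mathbb E_{\{i\}}U$ is then a zero-mean Gumbel variable.

Number $R$ as $1,\dots,k$. The martingale increments of $U-\mathbb E_RU$ are $d_i=\mathbb E_{\{i+1,\dots,k\}}[U-\mathbb E_{\{i\}}U]$, so Jensen's inequality gives $\mathbb E_{\{i\}}[e^{\lambda d_i}]\le e^{\Psi(\lambda)}$. Integrate out $i=k,\dots,1$ in turn. ∎

*Remark.* Expanding at $\lambda=0$ gives $\operatorname{var}(U)\le n\pi^2/6$, which Balog et al. (2017) observed empirically.

Lemma 3 and Jensen's inequality give $0\le\ln\mathbb E[e^{-\alpha(U-\mathbb EU)}]\le n\Psi(-\alpha)$. Hence $\mathcal U(\alpha)-\mathcal U(0)$ lies between $0$ and $2\alpha n$ when $\alpha\ge-\frac12$. Writing $\Delta_\alpha(h):=u_\alpha(J,h)-u_\alpha(J,0)$, we obtain
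$$|\Delta_\alpha(h)-\Delta_0(h)|\le2|\alpha|\qquad(\alpha\ge-\tfrac12).\tag{1}$$
By Lemma 1, for $h\ge0$ we also have
$$\Delta_\alpha(h)\le h\,m_\alpha(J,h)\le\Delta_\alpha(2h).\tag{2}$$

## 3. Tricks That Lose the Transition

The variables $e^{-\gamma_i(\pm1)-c}$ are independent standard exponentials, so their sum $S_i$ is independent of their ratio. Setting $\xi_i:=\frac12(\gamma_i(1)-\gamma_i(-1))$ gives
$$\gamma_i(x_i)=x_i\xi_i+\ln(2\cosh\xi_i)-\ln S_i-c.\tag{3}$$
Here $\xi_i$ is independent of $S_i$, has density $\frac12\cosh^{-2}$, and has variance $\pi^2/12<1$.

### 3.1 Weibull Tricks

**Proposition 4.** *Let $\alpha>0$ and let $\phi:\{-1,1\}^n\to\mathbb R$ be arbitrary. Let $G(\theta)$ be the bound $\mathcal U(\alpha)$ for the potential $\phi(\mathbf x)+\langle\theta,\mathbf x\rangle$. Then both $G$ and $\frac{2+\alpha}{2\alpha}\|\theta\|_2^2-G$ are convex. In particular, for every $J$,*
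$$m_\alpha(J,h)\le\frac{2+\alpha}{\alpha}\,h .$$

*Proof.* Put $\Phi(z):=\max_{\mathbf x}\{\phi(\mathbf x)+\langle z,\mathbf x\rangle\}$. Use (3), integrate out the $S_i$, and substitute $z=\theta+\xi$:
$$G(\theta)=\text{const}-\frac1\alpha\ln\int\exp\Big(-\alpha\Phi(z)-(2+\alpha)\sum_i\ln\cosh(z_i-\theta_i)\Big)\,\mathrm dz .$$
The integrand is jointly log-concave in $(z,\theta)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $G$ is convex.

Since $(\ln\cosh)''\le1$, multiplying the integrand by $e^{(2+\alpha)\|\theta\|_2^2/2}$ makes it log-convex in $\theta$. Integration preserves log-convexity, which proves the second claim. It follows that $\frac{2+\alpha}{2\alpha}h^2-u_\alpha(J,h)$ is even and convex, hence nondecreasing for $h\ge0$. ∎

### 3.2 The Gumbel Trick

Proposition 4 degenerates as $\alpha\downarrow0$. The Gumbel trick loses the kink for a different reason, which depends on the geometry of the plane.

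**Proposition 5.** *For every $\delta\in(0,1)$ there is $C_\delta$ such that $\Delta_0(h)\le\delta h$ whenever $0<h\le e^{-C_\delta(1+J)^{4/3}}$.*

The proof is in Appendix B. A larger value of $\Delta_0(h)$ would let us build, from triangles at $K$ scales, a region that collects $\Omega(\delta^2K^{3/4})$ units of flow per boundary edge. An edge can carry only $J$.

## 4. Tricks That Keep the Transition

### 4.1 Fréchet Tricks

**Theorem 6.** *There are universal constants $C_0,\kappa_0>0$ with the following property. Let $\alpha\in(-1,0)$ and $J\ge C_0\ln^{3/4}(e/|\alpha|)$. On a grid of any size with plus boundary and $h=0$, every site $o$ satisfies*
$$\mathbb P_\alpha(x_o^*=-1)\le e^{-\kappa_0J}.$$
*Consequently $\Delta_\alpha(h)\ge(1-2e^{-\kappa_0J})\,h$ for all $h\ge0$.*

We describe the idea here and give the proof in Appendix A. If $\mathbf x^*$ has a contour of length $p$, then exchanging the two Gumbel variables at every site inside it raises $U$ by at least $2Jp$. The Fréchet weight therefore penalizes the contour by a factor $e^{-2|\alpha|Jp}$. A direct union bound over the $e^{\Theta(p)}$ contours would need $J$ of order $1/|\alpha|$.

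We instead view contours at resolution $1/|\alpha|$. Only $e^{O(|\alpha|p)}$ coarse shapes remain, and the penalty beats this count for constant $J$. The fine detail of a contour lies in a corridor of area $O(p/|\alpha|)$. On that corridor, replacing $\mathbb P_\alpha$ by independent noise again costs only a factor $e^{O(|\alpha|p)}$. Chaining then controls the detail, over $O(\ln(1/|\alpha|))$ scales however large the grid is.

### 4.2 Proof of Theorem 2

*Upper bound.* Put $\beta_0:=\exp(1-(J/C_0)^{4/3})$. Choose $J_0$ so that $\beta_0\le\frac12$ and $1-2e^{-\kappa_0J}\ge\frac{1+\mu}2$ for $J\ge J_0$.

If $\alpha\le-\beta_0$, Theorem 6 gives $h_\mu=0$. If $\alpha>-\beta_0$, then (2), two applications of (1), and Theorem 6 at $-\beta_0$ give
$$h\,m_\alpha(J,h)\ge\tfrac{1+\mu}2\,h-2(\beta_0+|\alpha|).$$
Since $|\alpha|\le\alpha+2\beta_0$, we get $h_\mu\le4(\alpha+3\beta_0)/(1-\mu)$. For suitable $\kappa$ and $J_0$ we have $3\beta_0\le e^{-\kappa J^{4/3}}$.

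*Lower bound.* Let $J\ge0$ and $\delta=\mu/4$. Put $h_0:=\frac12e^{-C_\delta(1+J)^{4/3}}$ and $\varepsilon:=\mu h_0/8$. If $|\alpha|\le\varepsilon$, then (2), (1) and Proposition 5 give
$$m_\alpha(J,0)\le m_\alpha(J,h_0)\le\frac{2\delta h_0+2\varepsilon}{h_0}=\frac{3\mu}4,\tag{4}$$
so $h_\mu\ge h_0\ge\alpha+\varepsilon$. If $\varepsilon<\alpha\le1$, Proposition 4 gives $h_\mu\ge\mu\alpha/3\ge\mu(\alpha+\varepsilon)/6$. Hence $h_\mu\ge\frac\mu6(\alpha+\varepsilon)_+$ throughout, and $\varepsilon\ge e^{-CJ^{4/3}}$ for $J\ge1$.

Finally, (4) shows that $m_\alpha(J,0)\ge\mu$ forces $|\alpha|>\varepsilon$. This is the lower bound in the last assertion, and Theorem 6 is the upper bound. ∎

## 5. Discussion

The three kinds of trick solve the same MAP problems, and their bounds differ by $O(|\alpha|)$ per variable. Yet on a large, strongly coupled grid with a weak bias, the Weibull and Gumbel tricks report an average label near zero. A Fréchet trick with $\alpha=-e^{-\kappa J^{4/3}}$ agrees with the Gibbs distribution that nearly all labels follow the bias.

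The Gumbel trick remains cheaper to estimate. For $\alpha\ge-\frac14$, Lemma 3 bounds the relative second moment of the weights $e^{-\alpha U}$ by $e^{8\alpha^2n}$. For the value of $\alpha$ above the exponent is a very small multiple of $n$, but we do not claim a polynomial-time algorithm. Our results concern exact expectations on large grids, and we have not optimized the constants.

For $\alpha<0$ and $J$ below the scale in Theorem 2, we proved that $m_\alpha(J,0)$ is less than the chosen level $\mu$. We did not prove that it vanishes. The theorem locates where each fixed level of magnetization is reached, as does the correlation length of Ding & Wirth (2023).

# APPENDIX

## A. Order under Fréchet tricks

### A.1 Two results from the literature

Let $(g_i)_{i\in\mathbb Z^2}$ be independent standard Gaussians.

**Fact A** (Ding & Wirth, 2023, Proposition 2.2 and equation (11)). *For a square $Q\subset\mathbb Z^2$ of side $s\ge2$, let $W_Q:=\max_{\emptyset\ne B\subseteq Q}|g(B)|/|\partial B|$. Then for $t>0$,*
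$$\mathbb P\big(W_Q>C\ln^{3/4}s+t\big)\le2e^{-t^2/2}.$$

They state this for connected $B$. The general case follows because $g(B)$ and $|\partial B|$ are additive over components.

**Fact B** (Dirksen, 2015, Theorem 3.5). *Let $\mathcal B\ni\emptyset$ be a family of subsets of a finite set $R\subset\mathbb Z^2$. Suppose that for all $B,B'\in\mathcal B$ and $t\ge0$,*
$$\mathbb P\big(|X_B-X_{B'}|\ge\sqrt{32\,t\,|B\triangle B'|}+8t\big)\le2e^{-t}.$$
*Then for $t\ge1$, with probability at least $1-e^{-t}$,*
$$\max_{B\in\mathcal B}|X_B-X_\emptyset|\le C\Big(\mathbb E\max_{B\in\mathcal B}g(B)+\ln|\mathcal B|+\sqrt{t|R|}+t\Big).$$

This is Dirksen's bound for the metrics $\sqrt{32|B\triangle B'|}$ and $8\cdot\mathbf 1\{B\ne B'\}$. The chaining functional of the first is $O(\mathbb E\max_Bg(B))$ by the majorizing measure theorem (Talagrand, 1987). That of the second is $O(\ln|\mathcal B|)$.

### A.2 Proof of Theorem 6

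Write $\beta:=-\alpha$. For $A\subseteq\Lambda$, let $Y_A$ be the value of $U$ after exchanging $\gamma_i(1)$ and $\gamma_i(-1)$ for all $i\in A$. The exchange preserves the original law of the noise, so $\mathbb E_\alpha[e^{\beta(Y_A-U)}]=1$. Hence
$$\mathbb P_\alpha(Y_A-U\ge t)\le e^{-\beta t}.\tag{5}$$

**Step 1: contours.** Call $A\subseteq\Lambda$ a *droplet* if $o\in A$ and both $A$ and $\mathbb Z^2\setminus A$ are connected. The edges dual to $\partial A$ then form a simple cycle around $o$. So at most $l3^l$ droplets have $|\partial A|=l$.

Suppose $x_o^*=-1$. Take the cluster of $-1$ labels containing $o$ and fill in its holes. The result is a droplet $A$ whose boundary edges all join opposite labels. Flipping both the labels and the noise on $A$ shows that
$$Y_A-U\ge2J|\partial A|.\tag{6}$$
If $\beta\ge\frac14$, then (5) bounds the probability that some droplet satisfies (6) by $\sum_{l\ge4}l3^le^{-Jl/2}$, which suffices. From now on let $\beta<\frac14$ and $\ell:=\lceil1/\beta\rceil$, so that $1/\ell\le\beta\le2/\ell$.

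**Step 2: coarse shapes.** Fix $p\in\{4,8,16,\dots\}$ and consider droplets with $p\le|\partial A|<2p$. Put
$$s:=\min(p,\ell),\qquad k:=p/s\ge1,$$
and tile $\mathbb Z^2$ by $s\times s$ blocks. The *shape* of $A$ is the pair $(R,H)$, where $R$ is the union of the blocks containing an endpoint of an edge of $\partial A$, and $H:=A\setminus R$.

The dual cycle splits into at most $3k$ arcs of at most $s$ edges, and each arc accounts for at most $9$ blocks. Thus $R$ has at most $27k$ blocks. They form a connected set when diagonal neighbours are allowed, and they lie within $O(k)$ blocks of $o$. So there are at most $e^{Ck}$ choices of $R$.

The set $H$ is a union of components of $\mathbb Z^2\setminus R$. Each component contains a block sharing a side with $R$, so there are at most $108k$ components. Altogether there are at most $e^{Ck}$ shapes.

Fix a shape. Let $\mathcal B$ consist of $\emptyset$ and the sets $A\cap R$, for the droplets $A$ under consideration that have this shape. If one of them satisfies (6), then either $Y_H-U\ge Jp$ or the event
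$$\mathcal E:=\Big\{\max_{B\in\mathcal B}\,(Y_{H\cup B}-Y_H)\ge Jp\Big\}$$
occurs. For the first alternative,
$$\mathbb P_\alpha(Y_H-U\ge Jp)\le e^{-Jk}.\tag{7}$$
Indeed, if $s=\ell$ this follows from (5). If $s=p$ then $H=\emptyset$, because a set containing a whole block has at least $4s>2p$ boundary edges.

**Step 3: the Gaussian width of $\mathcal B$.** Let $\tau:=C\ln^{3/4}s+\sqrt{2\ln s}$, with $C$ from Fact A. Integrating the tail bound gives $\mathbb E(W_Q-\tau)_+\le2/s$.

Let $B=A\cap R$ and let $Q$ range over the blocks of $R$. An edge of $\partial(A\cap Q)$ either belongs to $\partial Q$, or lies inside $Q$ and belongs to $\partial A$. Hence
$$\sum_Q|\partial(A\cap Q)|\le4s\cdot27k+2p=110p.$$
Each term of this sum is also at most $4s^2$. Therefore
$$g(B)\le\sum_QW_Q\,|\partial(A\cap Q)|\le110p\,\tau+4s^2\sum_Q(W_Q-\tau)_+ .$$
The right-hand side is nonnegative and does not depend on $B$, so
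$$\mathbb E\max_{B\in\mathcal B}g(B)\le110p\,\tau+216p\le Cp\ln^{3/4}\ell.\tag{8}$$

**Step 4: fine detail under independent noise.** Fix the noise outside $R$ arbitrarily, and put $X_B:=Y_{H\cup B}$. For $B,B'\in\mathcal B$ let $D:=B\triangle B'$. The two exchanged noise fields agree outside $D$ and have the same law on $D$, so $\mathbb E_DX_B=\mathbb E_DX_{B'}$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathbb E_D\big[e^{\lambda(X_B-X_{B'})}\big]\le e^{|D|(\Psi(2\lambda)+\Psi(-2\lambda))/2}\le e^{8\lambda^2|D|}\qquad(|\lambda|\le\tfrac14).$$
By Chernoff's bound, the hypothesis of Fact B holds under $\mathbb P_R$.

Apply Fact B with $t=\kappa_1Jk$, using (8), $\ln|\mathcal B|\le Cp$ and $|R|\le27ks^2$. The resulting bound on the maximum is at most
$$Cp\big(\ln^{3/4}\ell+\sqrt{\kappa_1J}+\kappa_1J\big).$$
Choose $\kappa_1\le1$ small and then $C_0$ large. Then $t\ge1$ and this bound is less than $Jp$. So, whatever the noise outside $R$,
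$$\mathbb P_R(\mathcal E)\le e^{-\kappa_1Jk}.$$

**Step 5: restoring the weight.** By Cauchy–Schwarz, Lemma 3 at $\lambda=2\beta\le\frac12$, and Jensen's inequality,
$$\mathbb E_R\big[e^{\beta U}\mathbf 1_{\mathcal E}\big]\le e^{\beta\mathbb E_RU}\,e^{4\beta^2|R|}\,\mathbb P_R(\mathcal E)^{1/2}\le\mathbb E_R\big[e^{\beta U}\big]\,e^{4\beta^2|R|-\kappa_1Jk/2}.$$
Since $\beta\le2/s$, we have $\beta^2|R|\le108k$. Integrating over the noise outside $R$ gives
$$\mathbb P_\alpha(\mathcal E)\le e^{432k-\kappa_1Jk/2}.\tag{9}$$

**Step 6: summation.** Sum (7) and (9) over shapes. For large $C_0$, each value of $p$ contributes at most $e^{-\kappa_1Jk/4}$. At most $\log_2\ell\le J^{4/3}$ values of $p$ have $k=1$, and along the remaining values $k$ doubles. Hence
$$\mathbb P_\alpha(x_o^*=-1)\le(J^{4/3}+2)\,e^{-\kappa_1J/4}\le e^{-\kappa_0J}.$$

Finally, adding a bias $h\ge0$ raises $U$ by at least $h\sum_ix_i^*$. By Jensen's inequality under $\mathbb P_\alpha$, it raises $\mathcal U(\alpha)$ by at least
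$$h\sum_i\mathbb E_\alpha[x_i^*]\ge hn\,(1-2e^{-\kappa_0J}).$$
Lemma 1 completes the proof. ∎

## B. Rounding under the Gumbel trick

Throughout this appendix the boundary is periodic.

### B.1 Total variation denoising

For $\xi\in\mathbb R^\Lambda$, let $w=w[\xi]$ minimize
$$\tfrac12\|w-\xi\|_2^2+J\sum_{i\sim j}|w_i-w_j|,$$
and let $\rho:=\xi-w$ be the residual. The following properties are standard, and we include their proof.

**Lemma 7.**

(a) *$\rho(A)\le J|\partial A|$ for every $A\subseteq\Lambda$.*

(b) *$\max_{\mathbf x}\{J\sum_{i\sim j}x_ix_j+\sum_i(\xi_i+h)x_i\}=2Jn+\sum_i|w_i+h|$.*

(c) *The map $\xi\mapsto w$ is odd, order-preserving, and $1$-Lipschitz for the supremum norm.*

*Proof.* Optimality gives $\rho_i=\sum_{j\sim i}f_{ij}$, where $f_{ij}=-f_{ji}$, $|f_{ij}|\le J$, and $f_{ij}=J$ whenever $w_i>w_j$. Summing over $A$ proves (a), with equality for $A=\{w>-h\}$. It also gives $\rho(\Lambda)=0$.

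If $A=\{i:x_i=1\}$, the objective in (b) equals
$$2Jn+\sum_i(w_i+h)x_i+2\big(\rho(A)-J|\partial A|\big).$$
The choice $A=\{w>-h\}$ maximizes both variable terms, which proves (b).

For (c), let $\xi\le\xi'$ and $A:=\{w>w'\}$. On an edge from $i\in A$ to $j\notin A$ we have $w_i-w_j>w_i'-w_j'$, and so $f_{ij}\ge f_{ij}'$. Thus $\rho(A)\ge\rho'(A)$ and $w(A)\le w'(A)$, which forces $A=\emptyset$. The map is clearly odd and commutes with adding constants. Together with monotonicity, this gives the Lipschitz property. ∎

Now let $\xi$ be the noise in (3). The term $\gamma_i(x_i)-x_i\xi_i$ has mean zero and does not depend on $x_i$. Each $w_i$ has the same symmetric law. So Lemma 7(b) gives, for any site $o$,
$$\Delta_0(h)=\lim_{L\to\infty}\mathbb E\big[|w_o+h|-|w_o|\big]=\lim_{L\to\infty}\mathbb E\,(h-|w_o|)_+ .$$
To prove Proposition 5, it is therefore enough to rule out
$$\mathbb P(|w_o|\le h)\ge\delta\tag{10}$$
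for all large $L$.

### B.2 Testing one set

For a nonempty set $D$, let $\bar\xi$ be the average of $\xi$ over $D$, and let $\xi^\perp:=\xi-\bar\xi\mathbf 1_D$. Note that $\mathbb E|\bar\xi|\le|D|^{-1/2}$.

Given $\xi^\perp$, the density of $\bar\xi$ at $s$ is proportional to $\prod_{i\in D}\cosh^{-2}(\xi_i^\perp+s)$. Its logarithm has second derivative at least $-2|D|$. Comparing with a Gaussian centred at the mode shows that this density is at most $\sqrt{|D|/\pi}$.

Let $V_D$ be the conditional distribution function of $\bar\xi$, evaluated at $\bar\xi$. It is uniform on $(0,1)$, independent of $\xi^\perp$, and determined by the noise on $D$.

**Lemma 8.** *If (10) holds, then for deterministic sets $\emptyset\ne D\subseteq T$,*
$$\mathbb E\big[\mathbf 1\{V_D>\tfrac12\}\,\rho(T)\big]\ge\frac{\delta^2}5\sqrt{|D|}-\frac{h|D|}2-\frac{|T\setminus D|}{2\sqrt{|D|}}.$$

*Proof.* Given $\xi^\perp$, write $s(v)$ and $\rho_i(v)$ for the values of $\bar\xi$ and $\rho_i$ when $V_D=v$. Since $\mathbb E\rho_i=0$,
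$$\mathbb E\big[\mathbf 1\{V_D>\tfrac12\}\rho_i\big]=\frac12\int_{1/2}^1\mathbb E\big[\rho_i(v)-\rho_i(1-v)\big]\,\mathrm dv.\tag{11}$$
By Lemma 7(c), $w_i$ is nondecreasing and $1$-Lipschitz as a function of $\bar\xi$. For $i\notin D$, this makes (11) at least $-\frac12\mathbb E|\bar\xi|\ge-\frac12|D|^{-1/2}$.

For $i\in D$, the residual $\rho_i=\xi_i^\perp+\bar\xi-w_i$ is nondecreasing in $\bar\xi$. The values of $\bar\xi$ for which $|w_i|\le h$ form an interval, on which $w_i$ rises by at most $2h$. So $\rho_i(v)-\rho_i(1-v)+2h$ is at least the length of the part of this interval inside $[s(1-v),s(v)]$. By the density bound, that length is at least
$$\sqrt{\pi/|D|}\;\mathbb P\big(|w_i|\le h,\ 1-v\le V_D\le v\ \big|\ \xi^\perp\big).$$
By (10), the conditional probability has expectation at least $(\delta-2(1-v))_+$, whose integral over $[\frac12,1]$ is $\delta^2/4$. Thus (11) is at least $\frac{\sqrt\pi}8\delta^2|D|^{-1/2}-\frac h2$. Sum over $i\in T$ and use $\sqrt\pi/8>1/5$. ∎

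### B.3 Proof of Proposition 5

Let $r$ be the least even integer with $r\ge480/\delta^2$, and put
$$K:=\big\lfloor(120J/\delta^2)^{4/3}\big\rfloor+1,\qquad a:=K^{-1/2},\qquad N:=r^{2K}.$$
Choose $C_\delta$ so that the hypothesis on $h$ implies $h\le1/(rN)$. Suppose that (10) holds for some $L\ge2N$. We construct a random set that violates Lemma 7(a) in expectation.

**Construction.** For $0\le j<K$, split $[0,N)$ into $r^j$ half-open intervals of length $N_j:=Nr^{-j}$, said to have *level* $j$. The *ancestors* of an interval are the intervals of lower level that contain it. To each interval $I$ attach the tent function $t_I(y):=a\operatorname{dist}(y,\mathbb R\setminus I)$.

Start from $F_0:=0$. Given $F_j$, define a triangle and its *core* for each $I$ of level $j$:
$$T_I:=\{(y,z)\in\mathbb Z^2:\ y\in I,\ F_j(y)<z\le F_j(y)+t_I(y)\},$$
$$D_I:=\{(y,z)\in T_I:\ z>F_j(y)+aN_j/r\}.$$
Make the decisions $\sigma_I:=\mathbf 1\{V_{D_I}>\frac12\}$, and set $F_{j+1}:=F_j+\sum_I\sigma_It_I$, summing over level $j$. The set
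$$A:=\{(y,z)\in\mathbb Z^2:\ 0\le y<N,\ 0<z\le F_K(y)\}$$
is the disjoint union of the triangles with $\sigma_I=1$. All heights are at most $N$, so these sets embed in $\Lambda$.

**Perimeter.** Since $r$ is even, the derivatives $t_I'$ are orthogonal in $L^2[0,N]$. Hence $\int(F_K')^2\le Ka^2N=N$, and so $\int|F_K'|\le N$. The set $A$ has at most $2N$ vertical boundary edges and at most $N+\int|F_K'|$ horizontal ones. Thus $|\partial A|\le4N$.

**Sizes.** Put $b_j:=\sqrt a\,N_j$, and note that $aN_j/r\ge r^K/\sqrt K\ge1$. For $I$ of level $j$, counting column by column gives
$$\big||T_I|-b_j^2/4\big|\le N_j\le b_j^2/r,\qquad|T_I\setminus D_I|\le2b_j^2/r .$$
In particular, $b_j^2/9\le|D_I|\le|T_I|\le b_j^2$.

**Disjointness.** The core $D_I$ is disjoint from the triangles of all descendants of $I$. If $\sigma_I=1$, those triangles lie above $T_I$. If $\sigma_I=0$, they reach at most $\sum_{k>j}aN_k/2\le aN_j/r$ above $F_j$.

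**Gain from one triangle.** Fix $I$ of level $j$ and prescribe the decisions of its ancestors. This determines their cores $D_0,\dots,D_{j-1}$, as well as $T_I$ and $D_I$. The sets $D_0,\dots,D_{j-1},T_I$ are pairwise disjoint. The prescribed decisions occur exactly when each $V_{D_k}$ lies in a prescribed half of $(0,1)$.

We can sample the noise conditioned on this event as follows. Draw unconditioned noise $\xi$. For each $k$ with $V_{D_k}$ in the wrong half, add a constant on $D_k$ so that $V_{D_k}$ becomes $1-V_{D_k}$. The result $\xi'$ has the conditional law, agrees with $\xi$ on $T_I$, and satisfies
$$\mathbb E\|\xi'-\xi\|_\infty\le2\sum_{k<j}|D_k|^{-1/2}.$$
So $V_{D_I}$ is unchanged, and by Lemma 7(c) the expected absolute change in $\rho(T_I)$ is at most
$$2|T_I|\sum_{k<j}|D_k|^{-1/2}\le6b_j\sum_{k<j}r^{k-j}\le12b_j/r .$$
Apply Lemma 8 to $\xi$, use $hb_j\le1/r$, and average over the ancestors' decisions:
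$$\mathbb E\big[\sigma_I\,\rho(T_I)\big]\ge b_j\Big(\frac{\delta^2}{15}-\frac1{2r}-\frac3r-\frac{12}r\Big)\ge\frac{\delta^2b_j}{30}.$$

**Conclusion.** Summing over all intervals and using Lemma 7(a),
$$4JN\ \ge\ \mathbb E\,\rho(A)\ \ge\ \sum_{j<K}r^j\,\frac{\delta^2b_j}{30}\ =\ \frac{\delta^2K^{3/4}N}{30}.$$
This contradicts $K^{3/4}>120J/\delta^2$. Hence (10) fails for every $L\ge2N$, and $\Delta_0(h)\le\delta h$. ∎
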